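# Arbitrarily many synchronization windows in inter-coupled negative cyclic feedback oscillators with multi-threshold repression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Synchronization conditions for cellular oscillators usually require the algebraic connectivity of the coupling graph to exceed a threshold. We show that no condition of this kind can be exact for negative cyclic feedback oscillators with general monotone repression. We consider identical loops of $M\ge3$ species with equal degradation rates, coupled by the diffusion of one species. For an attracting cycle of a single cell, the Laplacian eigenvalues at which synchrony fails to be linearly stable form a compact subset of $(0,\infty)$. We prove that, up to arbitrarily small error, every compact subset occurs. The repression function can be taken to be a finite sum of Hill terms with a large Hill coefficient, and $2n$ terms suffice for $n$ separate windows of instability, already with three species. All results concern local stability.

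## I. Introduction

A tissue keeps time only if the synchronous oscillation of its cells is stable. It is natural to expect that stronger communication between cells helps, and that the slowest mode of the coupling graph decides the outcome.

For negative cyclic feedback oscillators, this expectation is reflected in the available conditions. Global synchronization is guaranteed when the algebraic connectivity $\upsilon_2$ is large enough [2], [3]. Wang, Hori, Hara and Doyle [1] proposed a necessary condition that is also a threshold on $\upsilon_2$. They obtained it by freezing the slope of the repression function, after which stability improves with the Laplacian eigenvalue. They also gave a harmonic balance test that declares the collective oscillation stable for every connected coupling. Recently, Li [4] proved that sufficiently weak coupling stabilizes synchrony when the degradation rates are equal. This leaves open what can happen between weak and strong coupling, and whether the gap between necessary and sufficient conditions on $\upsilon_2$ can be closed.

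This paper shows that, for equal degradation rates and repression by a sum of Hill terms, essentially anything can happen in between. The key idea is to build a cycle whose dominant transverse Floquet multiplier is close to $-1$ over a very wide range of coupling strengths. Small additional steps in the repression curve then move this multiplier inside or outside the unit circle in any prescribed pattern.

Disconnected stability regions are known for other systems. They have been observed numerically in the master stability function [5] of mechanical and chaotic oscillators [6], [7]. The closest rigorous result that we know is due to Duan, Chen and Huang [8]. They obtained $n$ regions for synchronization to an equilibrium, using nodes of dimension $2(n-1)$ and a specially designed coupling matrix. The present result goes further in four ways: 1) the dimension is fixed and can be three; 2) the synchronous state is an attracting cycle; 3) the cell is a monotone feedback loop, coupled by ordinary diffusion of one species; 4) the positions of the windows are prescribed, to any accuracy, with stability controlled on the whole half-line.

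## II. Model description and decomposition

### A. The model of a single oscillator

A cell is described by
$$\dot x_1=f(x_M)-x_1,\qquad \dot x_m=x_{m-1}-x_m,\quad 2\le m\le M,\tag{1}$$
where $M\ge3$ and $f$ is positive, nonincreasing and $C^1$. The common degradation rate has been scaled to $1$. We write $x=x_M$. The examples use *Hill sums*
$$f(x)=\sum_{l=1}^{n}\frac{c_l}{1+(x/L_l)^p},\qquad c_l,L_l>0.\tag{2}$$
These describe $n$ gene copies with different repression thresholds. After rescaling, $n=1$ is the equal-rate case of the model in [1].

A nonconstant periodic solution is an *attracting cycle* if its Floquet multiplier $1$ is simple and all the others lie in the open unit disc. Its period is denoted by $T$.

### B. The model of interconnected oscillators

As in [1], $N$ copies of (1) are coupled by adding $-\sum_j a_{i,j}(x_{k,i}-x_{k,j})$ to the $k$th equation of cell $i$, for one fixed $k\in\{2,\dots,M\}$. The weights $a_{i,j}=a_{j,i}\ge0$ form a connected graph, with Laplacian eigenvalues $0=\upsilon_1<\upsilon_2\le\dots\le\upsilon_N$.

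### C. Decomposition along the synchronous cycle

Linearizing along a synchronous cycle and diagonalizing the Laplacian gives, for each eigenvalue $\upsilon$,
$$\dot Y=\big(B_\upsilon-z(t)e_1e_M^{\mathsf T}\big)Y,\qquad z(t)=-f'(x(t)).\tag{3}$$
Here $B_0$ is the linear part of (1) and $B_\upsilon=B_0-\upsilon e_ke_k^{\mathsf T}$. With $D=d/dt$, a constant change of variables turns (3) into
$$(D+1+\upsilon)(D+1)^{M-1}y=-zy,\qquad y=Y_M .$$
The multipliers therefore do not depend on $k$, and we take $k=M$.

The impulse response of the operator on the left is $G_\upsilon(t)=e^{-t}g_\upsilon(t)$. Both functions vanish for $t<0$, and for $t\ge0$,
$$g_\upsilon(t)=\int_0^te^{-\upsilon r}\frac{(t-r)^{M-2}}{(M-2)!}\,dr,\qquad g_\upsilon'+\upsilon g_\upsilon=g_0'.\tag{4}$$
We abbreviate $G=G_0$.

**Definition 1.** Let $\Lambda(\upsilon)$ be the largest modulus of a multiplier of (3). Synchrony is *stable* on a graph if $\Lambda(\upsilon_j)<1$ for all $j\ge2$. The *failure set* of the cycle is $\mathcal U=\{\upsilon>0:\Lambda(\upsilon)\ge1\}$.

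For an attracting cycle, stability in this sense gives orbital exponential stability in the network. If some $\Lambda(\upsilon_j)>1$, the synchronous orbit is unstable.

## III. Limits of synchronization conditions

### A. Theoretical analysis of the failure set

We first record the restriction that every failure set obeys. Its weak-coupling part, with the proof, is due to Li [4].

**Proposition 1.** *For an attracting cycle, $\Lambda(\upsilon)=1-\upsilon T/M+O(\upsilon^2)$ as $\upsilon\to0$. Also, $\Lambda(\upsilon)<1$ for $\upsilon>(1+1/T)\int_0^Tz\,dt$. Hence $\mathcal U$ is a compact subset of $(0,\infty)$.*

*Proof.* Add a separate decay rate to each species in (3). The multiplier near $1$ is an analytic and symmetric function of these $M$ rates. It equals $e^{-\upsilon T}$ when all of them equal $\upsilon$. So each partial derivative at the origin is $-T/M$.

A multiplier of modulus at least $1$ gives a nonzero solution that is bounded on $(-\infty,0]$ and satisfies $y=-G_\upsilon*(zy)$. By (4), $G_\upsilon\le\varphi/\upsilon$ with $\varphi(t)=e^{-t}t^{M-2}/(M-2)!$. This is a unimodal probability density bounded by $1$, so $\sum_j\varphi(t+jT)\le1+1/T$. Taking the supremum of $|y|$ over $(-\infty,0]$ gives $\upsilon\le(1+1/T)\int_0^Tz\,dt$. ∎

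The main result is an approximate converse.

**Theorem 1.** *Let $M\ge3$ and $U\subset\Omega\subset(0,\infty)$, with $U$ compact and $\Omega$ open. There is a Hill sum for which (1) has an attracting cycle with*
$$\Lambda>1\ \text{ on }U,\qquad \Lambda<1\ \text{ on }(0,\infty)\setminus\Omega .$$

Thus failure sets are dense, in the Hausdorff metric, among the nonempty compact subsets of $(0,\infty)$. The next result counts Hill terms.

**Theorem 2.** *Let $M\ge3$.*

*(a) There are $c_1,L_1>0$ such that, with a single Hill term and any sufficiently large $p$, (1) has an attracting cycle with $\mathcal U=\emptyset$.*

*(b) Given $0<\kappa_1<\dots<\kappa_{2n-1}$, some Hill sum with at most $2n$ terms has an attracting cycle with $\Lambda(\kappa_i)>1$ for odd $i$ and $\Lambda(\kappa_i)<1$ for even $i$. In particular, $\mathcal U$ has at least $n$ components.*

Both theorems are proved in Section IV.

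**Corollary 1.** *Fix $M\ge3$ and two connected weighted graphs $\mathcal G,\mathcal G'$. Stability on $\mathcal G$ implies stability on $\mathcal G'$, for every attracting cycle of (1) with a Hill sum, if and only if every Laplacian eigenvalue of $\mathcal G'$ is one of $\mathcal G$.*

*Proof.* Sufficiency follows from Definition 1. For necessity, let $U$ consist of an eigenvalue of $\mathcal G'$ that $\mathcal G$ lacks. Apply Theorem 1 with $\Omega$ the complement in $(0,\infty)$ of the spectrum of $\mathcal G$. ∎

**Remark 1.** For a fixed network and fixed rates, the condition in [1, Theorem 2] fails when $p$ is large, because its slope bound is at least $p/4$. By Theorem 2(a), that condition is not necessary for local stability. This says nothing about its necessity for global synchronization. The verdict of the harmonic balance test in [1] does not depend on $f$, so by Theorem 1 the test cannot be valid for all Hill sums.

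### B. Biological insight

The period of the synchronous cycle does not depend on the coupling, as stated in [1]. Whether that cycle can be observed may depend on the coupling in an arbitrarily irregular way. For example, an all-to-all network with unit weights has the single nonzero eigenvalue $N$. For any $N_0$, one cell design can therefore be stably synchronous at any prescribed set of population sizes in $\{2,\dots,N_0\}$, and unstable at the remaining sizes in that range.

Exact equality of the degradation rates is not needed for this effect. On any compact set of $\upsilon$, the strict inequalities above persist under small changes of the rates.

## IV. Construction of the oscillators

### A. Reduction to step repression

Replace $f$ by $F(x)=\sum_lc_l\mathbf 1_{\{x<L_l\}}$. A *step cycle* is a positive nonconstant periodic solution that meets the thresholds only with $\dot x\ne0$. Let $J_e$ be the jump of the input $u=F(x)$ at the crossing time $t_e$. Then
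$$x=G*u,\qquad \dot x(t)=\sum_eJ_eG(t-t_e).$$

In (3) we use $z=\sum_em_e\delta_{t_e}$, with masses $m_e=-J_e/\dot x(t_e)>0$, as is usual for nonsmooth oscillators [9]. Thus $Y$ jumps at $t_e$ by
$$-m_ey(t_e)e_1=J_e\theta(t_e)e_1,\qquad \theta=y/\dot x.\tag{5}$$
For $\upsilon=0$, the derivative of the cycle solves (3), so $1$ is a multiplier. The function $\Lambda$ and the term "attracting" are defined as before.

**Lemma 1.** *Suppose that an attracting step cycle has $\Lambda>1$ on a compact set and $\Lambda<1$ on a relatively closed subset of $(0,\infty)$. Then, for all large $p$, the Hill sum $f_p$ with the same $c_l,L_l$ has an attracting cycle with the same two properties.*

*Proof.* Take a point $\xi$ of the step cycle away from the thresholds, and a hyperplane through $\xi$ transverse to the cycle. Consider solutions for $f_p$ with initial states $\xi_p\to\xi$, over a little more than one period.

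These solutions are uniformly Lipschitz. Any limit solves the step system away from the thresholds. Its derivative $\dot x=x_{M-1}-x_M$ is continuous, so it follows the step cycle through each transversal crossing. Hence the solutions converge uniformly to the step cycle, and so do their derivatives $\dot x_p$.

Away from the crossings, $z_p\to0$ uniformly. Near a crossing, $z_p\,dt=|df_p(x_p)|/|\dot x_p|$, and its mass tends to $m_e$. Solutions of (3) are bounded by Gronwall's inequality, and their last components are uniformly Lipschitz. Passing to the limit in the variation of constants formula shows that the monodromy matrices converge, locally uniformly for $\upsilon\in\mathbb C$.

The return maps therefore satisfy $P_p(\xi_p)\to\xi$, and $DP_p(\xi_p)$ tends to a fixed matrix of spectral radius less than $1$. Since $\xi_p\to\xi$ was arbitrary, $P_p$ contracts a fixed small ball in an adapted norm for large $p$. Its fixed points tend to $\xi$ and give attracting cycles.

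Convergence of the monodromy matrices preserves the strict inequalities on compact sets. Large $\upsilon$ is covered uniformly in $p$ by Proposition 1. Near $\upsilon=0$, the dominant multiplier is holomorphic and bounded on a disc independent of $p$. By Cauchy's estimate, the remainder $O(\upsilon^2)$ in Proposition 1 is then uniform in $p$. ∎

### B. A step cycle of long period

The cycle consists of a short burst of synthesis followed by a long decay, as in the strong feedback limit of the Goodwin model [10]. The following data are fixed:

- finitely many distinct $\sigma_j>0$ ($j\ge1$), with weights $\alpha_j>0$;
- finitely many distinct $\tau_i\in(0,M-1)$, with weights $\beta_i>0$;
- a real number $\gamma$.

The function $G$ has its only maximum at $M-1$. For $\tau\in(0,M-1)$, define $\hat\tau>M-1$ by $G(\hat\tau)=G(\tau)$. Fix $S$ larger than $1$ and than all $\sigma_j+1$ and $\hat\tau_i+1$. We let $T\to\infty$ and set
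$$\eta=T^{-1/4},\qquad \varepsilon=G(T),\qquad \delta^{-2}=\frac{M}{M-1}(1+\gamma\eta)T,\qquad \sigma_0=\frac1T .$$
Implied constants depend only on $M$, $S$ and the fixed data. A quantity is *negligible* if it is exponentially small in $T$, and $a\simeq b$ means that $a/b-1$ is negligible.

Define the $T$-periodic input on $[-S,T-S)$ by
$$u=\frac1w\mathbf 1_{(0,w)}+\sum_{j\ge0}c_j\mathbf 1_{(-\sigma_j,r_j)}-\eta\sum_i\beta_i\mathbf 1_{(\tau_i,\tau_i')},\tag{6}$$
where $c_j=\eta\alpha_j\varepsilon e^{\sigma_j}$ for $j\ge1$. We call the first term the *burst* and the term $j=0$ the *brake*. The terms $j\ge1$ are the *early steps*, and the last terms are the *late steps*. The brake almost stops the decay just before the burst.

**Lemma 2.** *For large $T$, one can choose $w,r_j,\tau_i',c_0$ so that $u$ and $x=G*u$, after adding $\eta\sum_i\beta_i$ to both, form a step cycle with one threshold for each term in (6). Moreover:*

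*(a) $w$, the $r_j$, the $c_j$ and the masses at the $r_j$ are negligible, and $w<r_j$;*

*(b) $G(w)/(w\,\dot x(w))\simeq M/(M-1)$;*

*(c) $\tau_i'=\hat\tau_i+O(\eta)$, and the masses at $\tau_i$ and $\tau_i'$ are $\eta\beta_i/|G'(\tau_i)|+O(\eta^2)$ and $\eta\beta_i/|G'(\hat\tau_i)|+O(\eta^2)$.*

*Proof.* Put $w_*=(M!\,\delta\varepsilon)^{1/(M-2)}$ and $r_*=\varepsilon^{1/(M-1)}$. Let the unknown times range over the box
$$w\in[w_*/2,\,2w_*],\qquad r_j\in[r_*/T,\,Tr_*],\qquad |\tau_i'-\hat\tau_i|\le d_0,$$
where $d_0<1$ is fixed with $\hat\tau_i-d_0>M-1$. In this box, $w$, $r_j$ and $w/r_j$ are negligible.

*Step I – The approach to the burst.* Define
$$V_1=\sum_{t_e<-S}J_eG(t-t_e),\qquad V_2=V_1+\sum_{j\ge1}c_jG(t+\sigma_j),\qquad V_3=V_2+c_0G(t+\sigma_0).$$
Then $\dot x=V_3$ on $[-S,0]$. Choose $c_0$ from the equation $c_0G(\sigma_0)=-(1-\delta)V_2(0)$. The right side is affine in $c_0$, through earlier periods, with coefficient $O(\varepsilon)$. So there is a unique solution $c_0=O(\varepsilon T^{M-1})$, continuous on the box.

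The preceding period contributes to $V_1$ the function $-e^{-(T+t)}$ times a polynomial in $T+t$. This polynomial has bounded coefficients, because the two jumps of the burst form a difference quotient. Older periods are negligible by comparison. Hence, on $[-S,S]$,
$$V_1(t)=-E\,e^{-(T+t)}g_0(T+t)R(t),\qquad (R-1)^{(i)}=O(T^{-1-i}),\quad i\le2,\tag{7}$$
where
$$E=-\sum_{|t_e|<S}J_ee^{t_e}\simeq1-\eta\sum_i\beta_i\big(e^{\tau_i'}-e^{\tau_i}\big).\tag{8}$$
It follows that $V_2=-\varepsilon e^{-t}(1+O(\eta))$, and so $c_0>0$. This estimate also holds in $C^2$ on a fixed small neighborhood $I_0$ of $0$.

Write $V_3=V_2(1-q)$. For $t\in I_0$ with $t>-\sigma_0$,
$$q(0)=1-\delta,\qquad \frac{\dot q}{q}=\frac{M-1}{t+\sigma_0}+O(1).\tag{9}$$
Thus $q$ increases on $[-\sigma_0,0]$, and $\delta\varepsilon/2\le-\dot x\le O(\varepsilon)$ on $[-S,0]$. For negligible $t\ge0$, we have $V_3(t)\simeq V_3(0)=-\delta\varepsilon(1+O(\eta))$.

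*Step II – Matching the levels.* We need $x$ to have equal values at the two ends of each interval in (6). First,
$$x(w)-x(0)=\int_0^wV_3\,dt+\frac1w\int_0^wG\,dt .$$
The two terms are $\simeq wV_3(0)$ and $\simeq w^{M-1}/M!$. Their sum is negative at $w=w_*/2$ and positive at $w=2w_*$. At a zero, $G(w)/w\simeq M|V_3(0)|$ and $\dot x(w)\simeq(M-1)|V_3(0)|$. This gives (b).

For $t\in[r_*/T,Tr_*]$, the terms other than the burst contribute only $O(\varepsilon)=O(r_*^{M-1})$ to $\dot x$ on $[0,t]$. Hence $x(t)-x(0)\simeq g_0(t)$ and $\dot x(t)\simeq g_0'(t)$. By Step I, $x(-\sigma_j)-x(0)$ lies between $\delta\varepsilon/(2T)$ and $O(\varepsilon)$. Since $\delta\asymp T^{-1/2}$ and $M\ge3$, the difference $x(r_j)-x(-\sigma_j)$ is negative at $r_j=r_*/T$ and positive at $r_j=Tr_*$. The mass $c_j/\dot x(r_j)$ is at most $r_*$ times a power of $T$. This gives (a).

On $[\min_i\tau_i,S]$, we have $x=G+O(\eta)$ in $C^1$. So $x(\tau_i')-x(\tau_i)$ has opposite signs at $\tau_i'=\hat\tau_i\pm d_0$, and any zero satisfies (c).

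Each matching function is continuous and has opposite signs on its own pair of faces of the box. By the Poincaré–Miranda theorem [11], they have a common zero.

*Step III – The input is a function of $x$.* Modulo $T$, the negative jumps of $u$ lie in $(0,M-1)$ and the positive jumps lie in $(M-1,T]$. So $\dot u$ has two sign changes per period.

Suppose a periodic function $\psi$ has alternating signs at four cyclically ordered points. Then $e^t\psi$ has alternating increments between them, so $(D+1)\psi$ also takes four alternating signs. Since $(D+1)^M\dot x=\dot u$, the function $\dot x$ has only two sign changes per period.

At the ends of each interval in (6), $x$ has equal values and nonzero slopes of opposite signs. Each interval with a positive coefficient is therefore a whole sublevel set of $x$, and each interval with a negative coefficient is a whole superlevel set.

Now add $\eta\sum_i\beta_i$ to $u$ and $x$. This gives $u=F(x)$ with positive step heights. The new input is nonnegative and nonzero, so the state and all thresholds are positive. ∎

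### C. The Floquet multipliers

By (4),
$$g_\upsilon(t)=g_0(t)\rho(\upsilon t),\qquad \rho(s)=(M-1)\int_0^1e^{-sr}(1-r)^{M-2}dr .$$
On $[0,\infty)$, $\rho$ is positive, decreasing and convex, with $\rho(0)=1$ and $\rho'(0)=-1/M$. It satisfies
$$\rho\asymp\frac1{1+s},\qquad s^i\rho^{(i)}=O(\rho),\qquad s\rho=(M-1)(1-\rho)-s\rho'.\tag{10}$$
The last identity is the differential equation in (4). Define
$$\ell(s)=\rho-\frac{s}{M-1}(M\rho'+\rho)=2\rho-s\rho'-1 .$$
Then
$$\ell(0)=1,\qquad \ell'=\rho'-s\rho''<0,\qquad 2\rho\le1+\ell=O(\rho).\tag{11}$$
So $\ell$ decreases from $1$ to $-1$.

The early and late steps will enter through
$$h(\upsilon)=h_\infty+(M-1)\sum_{j\ge1}\alpha_jg_\upsilon(\sigma_j)-\sum_i\beta_i\psi_{\tau_i}(\upsilon),\qquad \psi_\tau(\upsilon)=\frac{g_\upsilon(\tau)}{|G'(\tau)|}+\frac{g_\upsilon(\hat\tau)}{|G'(\hat\tau)|}.\tag{12}$$
Here $h_\infty=\gamma+E_1+\sum_{j\ge1}\alpha_jg_0(\sigma_j)$ and $E_1=\sum_i\beta_i(e^{\hat\tau_i}-e^{\tau_i})$. By choosing $\gamma$, we can make $h_\infty$ any real number.

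Finally, put
$$s=\upsilon T,\qquad \bar\rho=\rho(s),\qquad \chi=M\,\frac{1-\rho(\upsilon/T)}{\upsilon/T}.$$
Then $1-\chi=O(\upsilon/T)$, and $0<\chi\le1$ for $\upsilon\ge0$.

**Lemma 3.** *Let $\Phi$ be the monodromy matrix of (3) from time $S-T$ to time $S$. Its first column is $O(1)$, its other columns are $O(1/T)$, and*
$$\Phi_{11}=\chi\,\big[\ell(s)-\eta h(\upsilon)\big]+O(\eta\bar\rho+\eta^2).\tag{13}$$
*These estimates are uniform for all $\upsilon\ge0$, and also for complex $\upsilon$ with $|s|\le1$.*

*Proof.* We write the proof for $\upsilon\ge0$. For complex $|s|\le1$, the same upper bounds hold with $|\upsilon|$ in place of $\upsilon$ and $1$ in place of $\bar\rho$ in the error terms.

Let $\mathcal E$ denote any term $O(\eta\bar\rho+\eta^2)$, and put $\omega=\min(\upsilon,1)+1/T$. By (10),
$$\upsilon\bar\rho=O(1/T),\qquad (1+\upsilon)\bar\rho\,\omega=O(1/T).\tag{14}$$

To compute column $m$, start from $Y(S-T)=-ET^{m-1}e^{-S}e_m$. Until the first jump, the last component is
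$$y_1(t)=-ET^{m-1}e^{-(T+t)}g_\upsilon^{(m-1)}(T-S+t).$$
Let $y_2$ be $y_1$ plus the response to the jumps at $-\sigma_j$, $j\ge1$. Let $y_3$ include also the jump at $-\sigma_0$. Set $\theta_i=y_i/V_i$ and $A=\theta_1(0)$. By (7) and (10), on $[-S,S]$,
$$\theta_1^{(i)}=O(\bar\rho\,T^{-i}),\qquad i\le2 .$$
For $m=1$, more precisely,
$$A=\bar\rho\,(1+O(1/T)),\qquad T\dot\theta_1(0)=s\rho'(s)+O(1/T).\tag{15}$$

We use one identity three times. Suppose that jumps as in (5) change a pair $(y^-,V^-)$ into
$$y^+=y^-+\sum_eJ_e\theta(t_e)G_\upsilon(t-t_e),\qquad V^+=V^-+\sum_eJ_eG(t-t_e).$$
Then the ratios $\theta^\pm=y^\pm/V^\pm$ satisfy
$$\theta^+(t)=\theta^-(t)+\sum_{t_e<t}\frac{J_eG(t-t_e)}{-V^+(t)}\Big[\theta^-(t)-\theta(t_e)\rho\big(\upsilon(t-t_e)\big)\Big].\tag{16}$$

*Step I – The early steps.* The weights in (16) are $\eta\alpha_jg_0(t+\sigma_j)+O(\eta^2)$, and this also holds in $C^2(I_0)$. For bounded $r$, we have $1-\rho(\upsilon r)=O(\omega)$. Its first two derivatives in $r$ obey the same bound when $r$ is bounded away from $0$.

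Applying (16) at the early steps in time order gives $\theta(-\sigma_j)=A+O(\bar\rho/T+\eta\bar\rho\omega)$. Therefore, in $C^2(I_0)$,
$$\theta_2(t)=\theta_1(t)+\eta A\sum_{j\ge1}\alpha_j(g_0-g_\upsilon)(t+\sigma_j)+O(\eta\bar\rho/T+\eta^2\bar\rho\omega).$$
In particular, $\theta_2=A+O(\eta\bar\rho)$, and $\dot\theta_2,\ddot\theta_2=O(\bar\rho\omega)$.

Set $Q=T(M\dot\theta_2+\upsilon\theta_2)(0)$. By (4),
$$(MD+\upsilon)(g_0-g_\upsilon)=\upsilon\big[(M-1)g_\upsilon+g_0\big].$$
Together with (14), this gives
$$Q=MT\dot\theta_1(0)+sA\,(1+\eta P)+\mathcal E=O(1),\qquad P=\sum_{j\ge1}\alpha_j\big[(M-1)g_\upsilon+g_0\big](\sigma_j).\tag{17}$$

*Step II – The brake.* By (16), $\theta_3=\theta_2+Wb$, where
$$W=\frac q{1-q},\qquad b(t)=\theta_2(t)-\theta_2(-\sigma_0)\rho\big(\upsilon(t+\sigma_0)\big).$$
On $[0,w]$, (9) and the choice of $\delta$ give
$$W=O(T^{1/2}),\qquad \dot W=M(1+\gamma\eta)T^2\,(1+O(\eta^2)).$$
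Also $b=O(\bar\rho)$ and $\dot b=O(1/T)$. Taylor's formula and (14) give, on $[0,w]$,
$$MT^2b=T(M\dot\theta_2+\chi\upsilon\theta_2)(0)+O(1/T)=\chi Q+O(1/T).$$
The second equality uses $(1-\chi)T\dot\theta_2=O(\upsilon\bar\rho\omega)=O(1/T)$. Consequently, on $[0,w]$,
$$\theta_3=A+\mathcal E,\qquad \upsilon\theta_3=O(\eta^2),\qquad \dot\theta_3=(1+\gamma\eta)\chi Q+O(\eta^2).\tag{18}$$

*Step III – The burst.* We have $\theta(0)=\theta_3(0)$. Apply (16) to the jump at $0$ and evaluate at $t=w$. By Lemma 2(b), the weight is $\simeq-M/(M-1)$. Since $1-\rho(\upsilon w)=O(\upsilon w)$, (18) gives
$$d:=\frac{\theta(w)-\theta(0)}w=-\frac{(1+\gamma\eta)\chi Q}{M-1}+O(\eta^2)=O(1).\tag{19}$$

For $t\in[w,S]$, the two jumps of the burst contribute to $Y(t)$ the vector
$$-d\,e^{(t-w)B_\upsilon}e_1+\theta(0)\,\frac{e^{tB_\upsilon}-e^{(t-w)B_\upsilon}}w\,e_1 .$$
This is bounded uniformly in $\upsilon$, because $0\le e^{tB_\upsilon}\le e^{tB_0}$ entrywise and $B_\upsilon e_1=e_2-e_1$. Its first component is $-e^{-t}(d+\theta(0))$, up to a negligible term. Its last component is $-d\,G_\upsilon(t)+O(\bar\rho+\eta^2)$.

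*Step IV – The late steps.* On $[w,S]$, the initial state and the jumps at $-\sigma_j$ and $r_j$ make negligible contributions, by Lemma 2(a). The late steps have masses $O(\eta)$. Hence $Y(S)=O(1)$, and at each late jump $y(t_e)=-d\,G_\upsilon(t_e)+O(\bar\rho+\eta)$. By (5) and Lemma 2(c),
$$-e^SY_1(S)=d+\theta(0)-\eta\,d\sum_i\beta_i\psi_{\tau_i}(\upsilon)+\mathcal E.\tag{20}$$
Column $m$ of $\Phi$ is $-E^{-1}T^{1-m}e^SY(S)$. This proves the bounds on the columns.

Now take $m=1$. By (10) and (11), $s\bar\rho=M-1+O(\bar\rho)$ and $\ell=-1+O(\bar\rho)$. Substituting (15) into (17) gives $Q/(M-1)=\bar\rho-\ell+\eta P+\mathcal E$. Then (18), (19) and (14) give
$$d=\chi\big[\ell-\bar\rho-\eta(\gamma+P)\big]+\mathcal E,\qquad \theta(0)=\chi\bar\rho+\mathcal E .$$
By (8) and Lemma 2(c), $E^{-1}=1+\eta E_1+O(\eta^2)$. Inserting these three expressions into $\Phi_{11}=-E^{-1}e^SY_1(S)$ and using (20) yields (13). ∎

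### D. Placement of the windows

The early and late steps enter (12) with opposite signs. This is what makes every pattern attainable.

**Lemma 4.** *The functions (12) form a dense convex cone in $C[0,\infty]$, where $g_\infty=0$.*

*Proof.* They clearly form a convex cone. Suppose it is not dense. By the Hahn–Banach and Riesz theorems, some nonzero finite signed measure $\mu$ on $[0,\infty]$ satisfies $\int h\,d\mu\ge0$ for all such $h$. Constants of both signs belong to the cone, so $\mu$ has total mass zero.

Put $\phi(t)=\int g_\upsilon(t)\,d\mu(\upsilon)$. The early steps give $\phi\ge0$ on $(0,\infty)$. The late steps give
$$\frac{\phi(\tau)}{|G'(\tau)|}+\frac{\phi(\hat\tau)}{|G'(\hat\tau)|}\le0,\qquad 0<\tau<M-1 .$$
As $\hat\tau$ sweeps $(M-1,\infty)$, it follows that $\phi\equiv0$.

By (4), $\phi^{(M-1)}$ is the Laplace transform of $\mu$ restricted to $[0,\infty)$. So this restriction vanishes. Since the total mass is zero, $\mu=0$, a contradiction. ∎

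*Proof of Theorem 1.* By Lemma 4, choose the fixed data so that $h\ge1$ on $U$ and $h\le-1$ on $(0,\infty)\setminus\Omega$. Take the step cycle of Lemma 2 with $T$ large.

By Lemma 3, the characteristic polynomial of $\Phi$ differs from $\lambda^{M-1}(\lambda-\Phi_{11})$ by $O(1/T)$ in each coefficient. Hence $\Lambda=|\Phi_{11}|+o(1)$. When $|\Phi_{11}|\ge1/2$, Rouché's theorem gives a simple multiplier $\lambda=\Phi_{11}+O(1/T)$, and all the others are $o(1)$.

*Step I – The single cell and weak coupling.* On a fixed small complex disc around $s=0$, the multiplier $\lambda$ is holomorphic in $s$ and converges uniformly to $\ell(s)$. At $s=0$, it must be the multiplier $1$. So the step cycle is attracting.

The derivatives converge on a smaller disc, and $\ell'(0)<0$. Therefore $\Lambda<1$ for $0<s\le s_1$, with $s_1>0$ independent of $T$.

*Step II – Instability on $U$.* Uniformly on compact subsets of $(0,\infty)$, the quantities $\bar\rho$, $1-\chi$ and $1+\ell$ are $O(1/T)$. Thus
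$$\lambda=-1-\eta h(\upsilon)+O(\eta^2).\tag{21}$$
In particular, $\lambda<-1$ on $U$.

*Step III – Stability outside $\Omega$.* Let $\upsilon\notin\Omega$ and $s\ge s_1$. By (11), (13) and $0<\chi\le1$,
$$\min(0,\,-1+2\bar\rho+\eta)-O(\eta\bar\rho+\eta^2)\ \le\ \Phi_{11}\ \le\ \max(0,\ell(s_1))+O(\eta).$$
For large $T$, this gives $|\Phi_{11}|\le1-\eta/2$, uniformly in $\upsilon$. Since $1/T=o(\eta)$, we get $\Lambda<1$.

Lemma 1 transfers these properties to a Hill sum. ∎

*Proof of Theorem 2.* For (a), keep only the burst in (6), and take $\delta=1$ and $c_0=0$. The proof of Lemma 2 applies with the single unknown $w$. In Lemma 3, we now have $E\simeq1$ and $\theta_3=\theta_1$, so Step III gives $d=O(|\dot\theta_1|+\upsilon|\theta_1|)=O(1/T)$. The bounds on the columns are unchanged, and
$$\Phi_{11}=\rho(s)+O(1/T).$$
Step I of the preceding proof applies with $\rho$ in place of $\ell$. For $s\ge s_1$, we have $\Lambda\le\rho(s_1)+o(1)<1$. Now apply Lemma 1.

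For (b), evaluate the functions (12) at $\kappa_1,\dots,\kappa_{2n-1}$, modulo constants. By Lemma 4, the image is a dense convex cone in $\mathbb R^{2n-2}$, so it is the whole space. By Carathéodory's theorem for cones, some $h$ with at most $2n-2$ early and late steps has $h(\kappa_i)=(-1)^{i+1}$. The burst and the brake bring the number of thresholds to at most $2n$. Step I of the preceding proof, (21) and Lemma 1 complete the argument. ∎

## V. Illustrative example

Take $M=3$ and apply Theorem 2(b) at the points $1,2,6$. This gives one three-species cell, with at most four Hill terms, that behaves as in Table I. The entries follow from the theorem and Proposition 1, and are not simulations.

**Table I. Stability of synchrony for one fixed cell**

| Network | Nonzero Laplacian eigenvalues | Synchrony |
|---|---|---|
| Two cells, small weight $a$ | $2a$ | stable |
| Two cells, weight $1/2$ | $1$ | unstable |
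| Two cells, weight $1$ | $2$ | stable |
| Two cells, weight $3$ | $6$ | unstable |
| Two cells, large weight $a$ | $2a$ | stable |
| Triangle, weights $2/3$ | $2,\ 2$ | stable |
| Three-cell path, weights $2$ | $2,\ 6$ | unstable |

The last two networks have the same size and the same algebraic connectivity. The unstable one is at least as strongly coupled in every mode.

## VI. Conclusions

For negative cyclic feedback loops with equal degradation rates, an attracting cycle is stably synchronous under both weak and strong diffusion. We proved that, with repression by sums of Hill terms, the failure set in between can approximate any compact set. An exact local synchronization condition for this class must therefore take account of every Laplacian eigenvalue, even for three species.

The construction uses long periods and very steep repression, and we have not estimated the Hill coefficient that it needs. It remains open how many windows a single Hill term can produce, and whether Theorem 1 holds for arbitrary unequal degradation rates.
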